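# The Bounded Continuous Delays That Preserve Semistability of All Lipschitz Dissipative Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which bounded continuous time-varying delays preserve semistability throughout a class of globally Lipschitz dissipative systems. The class allows undelayed couplings. It contains the nonlinear consensus networks for which Hui proved semistability assuming that the delays converge and that Lyapunov stability is known in advance. To a delay $\tau$ we associate its *backlog* $\sigma(s)$, the amount of time after $s$ during which data older than $s$ are in use. All systems in the class are semistable if and only if each backlog is the sum of a function of bounded variation and a function whose $L^1$ norms over unit intervals are square summable. For every delay violating this condition, we construct a network of sixteen agents with solutions that start arbitrarily near consensus and tend to infinity. Convergence of the delay is neither necessary nor sufficient. For example, the delay $1+t^{-\beta}\sin t^{\gamma}$, with $\beta,\gamma>0$, violates the condition exactly when $\beta\le 1/2$ and $\beta\le\gamma\le(4+\beta)/3$.

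## I. Introduction

A link with a constant delay replays the transmitted signal at its original speed. A link with a varying delay dwells on some parts of the signal and hurries through others, and so it can create or destroy quantities that the network would otherwise conserve. Consensus networks are especially exposed to this effect, since they have a line of equilibria and no restoring force along it. The relevant stability notion is *semistability* [1], which requires that the equilibria be Lyapunov stable and that solutions converge to them.

For averaging protocols, a maximum principle confines the states to their initial range, and consensus survives bounded delays under suitable connectivity assumptions [2], [3]. Chellaboina, Haddad, Hui, and Ramakrishnan [4] treated nonlinear networks that satisfy an energy inequality instead, and proved semistability for arbitrary constant delays. Hui [5, Theorem 3.4] extended this to continuous delays that converge to constants, under the further hypothesis that the time-varying system is Lyapunov stable. He remarked, without an example, that this hypothesis does not follow from the others. The recent studies [6], [7] of how delays alter the agreed value or trajectory concern constant delays.

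Several related effects are known. A varying delay can inject energy into a passive interconnection [8]. The difference between a signal and its delayed copy can be bounded through the derivative of the signal [9]. A rapidly oscillating delay acts like a distributed delay [10]. Bounded variation and square integrability are the classical Levinson and Hartman–Wintner hypotheses of asymptotic integration [11], and integral smallness conditions give asymptotic constancy for functional differential equations [12]. To our knowledge, however, the following question has not been asked: *exactly which delay functions keep every network of the type in [5] semistable?*

In this paper we answer the question for all bounded continuous delays, with no assumption of differentiability or convergence. The answer depends on the delay only through its backlog. Theorem 3.1 shows that our condition yields both Lyapunov stability and convergence for globally Lipschitz dissipative systems. Theorem 3.2 shows that every delay violating the condition destabilizes a network in the class of [5]. That network is built for the given delay, and only one of its agents is delayed. Necessity is thus a statement about the class, and a particular network may tolerate more. We finish by evaluating the condition for slowly varying, periodic, and chirped delays.

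## II. Mathematical Preliminaries

We write $|\cdot|$ for the Euclidean norm, $|x|_P^2=x^{\mathrm T}Px$, and $\mathbf 1=[1,\ldots,1]^{\mathrm T}$. Fix $h>0$. A *delay* is a continuous function $\tau:\mathbb R\to[0,h]$. Given delays $\tau_1,\ldots,\tau_m$, consider

$$\dot x(t)=f(x(t))+\sum_{k=0}^{m}g_k\big(x(t-\tau_k(t))\big),\qquad \tau_0\equiv0, \tag{1}$$

where $f,g_k:\mathbb R^n\to\mathbb R^n$ are globally Lipschitz. The term $g_0$ contains the undelayed couplings. A continuous history on $[t_0-h,t_0]$, $t_0\ge0$, determines a unique solution, which is $C^1$ on $[t_0,\infty)$. The equilibrium set is $\mathcal E=\{p:f(p)+\sum_kg_k(p)=0\}$.

**Definition 2.1.** An equilibrium $p$ is *uniformly Lyapunov stable* if for each $\varepsilon>0$ there is $\delta>0$, independent of $t_0$, such that solutions with history within $\delta$ of $p$ remain within $\varepsilon$ of $p$. The system (1) is *globally uniformly semistable* if all equilibria are uniformly Lyapunov stable and every solution converges to an equilibrium.

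**Definition 2.2.** The system (1) is *dissipative* if $\mathcal E\neq\varnothing$ and for every $p\in\mathcal E$ there exist

- a radially unbounded $C^1$ function $W$ with $W(p)=0$ and $W>0$ elsewhere,
- functions $q_k\ge0$, bounded by a constant multiple of $W$, with $\sqrt{q_k}$ globally Lipschitz,
- a constant $\mu>0$,

such that for all $x,y_0,\ldots,y_m\in\mathbb R^n$, the vector $V=f(x)+\sum_kg_k(y_k)$ satisfies

$$\nabla W(x)^{\mathrm T}V\le\sum_{k=0}^m\big[q_k(y_k)-q_k(x)\big]-\mu|V|^2. \tag{2}$$

This definition does not involve the delays. For constant delays $h_k$, it implies that the Krasovskii functional $W(x(t))+\sum_k\int_{t-h_k}^tq_k(x(s))\,ds$ decreases at rate at least $\mu|\dot x|^2$.

**Example 2.1.** Let $G$ be globally Lipschitz, have a fixed point, and satisfy $|G(x)-p|\le|x-p|$ for all $x$ and all fixed points $p$. Then
$$\dot x_i(t)=-x_i(t)+G_i\big(x(t-\tau_i(t))\big),\qquad i=1,\ldots,n,$$
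is dissipative. Take $W=|x-p|^2$ and $q_i=(G_i-p_i)^2$, and use $2(x-p)^{\mathrm T}V=|x-p+V|^2-|x-p|^2-|V|^2$.

For $r\in\{1,\infty\}$, put
$$\|e\|_{2,r}=\Big(\sum_{j\in\mathbb Z}\|e\|_{L^r(j,j+1)}^2\Big)^{1/2},$$
where functions on $[0,\infty)$ are extended by zero. Let $\mathcal A$ be the space of functions whose restriction to $[0,\infty)$ has the form
$$b+e,\qquad \operatorname{Var}_{[0,\infty)}b<\infty,\qquad\|e\|_{2,1}<\infty .$$
It contains all bounded monotone functions and all square integrable functions.

For a locally Lipschitz $\psi$, put $\|\psi\|=\sup|\psi|+\|\dot\psi\|_{2,\infty}$. The product rule gives $\|\psi\chi\|\le\|\psi\|\|\chi\|$. A *test function* is a Lipschitz function with compact support.

**Lemma 2.1.** *Let $\sigma$ be bounded and measurable. For $a\ge0$, let $N(a)$ be the supremum of $|\int\sigma\dot\psi|$ over test functions supported in $[a,\infty)$ with $\|\psi\|\le1$. If $\sigma\in\mathcal A$, then $N(a)\to0$ as $a\to\infty$. If $\sigma\notin\mathcal A$, then $N(a)=\infty$ for every $a$.*

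*Proof.* If $\sigma=b+e$, integration by parts and the Cauchy–Schwarz inequality give
$$N(a)\le\operatorname{Var}_{[a,\infty)}b+\|e1_{[a,\infty)}\|_{2,1}\to0 .$$

Conversely, suppose $N(a)<\infty$, where we may take $a$ to be an integer. The map $\psi\mapsto(\psi,(\dot\psi|_{[j,j+1]})_{j\ge a})$ embeds $C_c^\infty(a,\infty)$ isometrically in the direct sum of $C_0(a,\infty)$ and the $\ell^2$-sum of the spaces $C[j,j+1]$. By the Hahn–Banach and Riesz theorems, there are finite signed measures $\nu$ on $(a,\infty)$ and $\nu_j$ on $[j,j+1]$, with $\sum_j\|\nu_j\|^2<\infty$, such that
$$\int\sigma\dot\psi=\int\psi\,d\nu+\sum_j\int\dot\psi\,d\nu_j .$$
Put $b(s)=-\nu((a,s])$, so that $\int\psi\,d\nu=\int b\dot\psi$. The measure $(\sigma-b)\,ds-\sum_j\nu_j$ has zero distributional derivative on $(a,\infty)$, so it equals $\kappa\,ds$ for a constant $\kappa$. Hence $\int_j^{j+1}|\sigma-b-\kappa|\le\|\nu_j\|$ for $j\ge a$, and $\sigma\in\mathcal A$. ∎

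## III. Main Results

### A. General Results for Dissipative Time Delay Systems

**Definition 3.1.** The *backlog* of a Borel function $\tau:\mathbb R\to[0,h]$ is
$$\sigma(s)=\operatorname{meas}\{t:\ t-\tau(t)<s<t\}\in[0,h].$$
We call $\tau$ *admissible* if $\sigma\in\mathcal A$.

If $\tau$ is continuous and $t-\tau(t)$ is strictly increasing, then $\sigma(s)$ is the travel time of the value sent at time $s$. This is the prediction horizon of predictor feedback [13]. In general, writing $\psi(t)-\psi(t-\tau(t))$ as an integral of $\dot\psi$ and applying Fubini's theorem gives

$$\Lambda(\psi):=\int_{\mathbb R}\big[\psi(t)-\psi(t-\tau(t))\big]dt=\int_{\mathbb R}\sigma(s)\dot\psi(s)\,ds \tag{3}$$

for every Lipschitz $\psi$ whose derivative has compact support.

**Theorem 3.1.** *If (1) is dissipative and $\tau_1,\ldots,\tau_m$ are admissible, then (1) is globally uniformly semistable.*

*Proof.* Fix $p\in\mathcal E$ and the corresponding $W,q_k,\mu$. The constants $C,C_1$ below depend only on these data, on $h$, and on $f,g_k$. Let $x$ be a solution with initial time $t_0$, and let $L$ be the sum of the Lipschitz constants of $f$ and the $g_k$.

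For $t\ge t_0+h+1$ and $s\in[t-1,t]$, equation (1) gives $|\dot x(t)-\dot x(s)|\le L\int_{t-1-h}^t|\dot x|$. Averaging over $s$, we obtain

$$|\dot x(t)|\le(1+L)\int_{t-1-h}^{t}|\dot x(s)|\,ds. \tag{4}$$

Let $\eta\in(0,1]$, to be fixed below. By Lemma 2.1, there is $a_0$ such that $N(a_0)\le\eta^2$ for each of the $m$ backlogs. Put $H=2h+1$ and $a=\max\{t_0,a_0\}+H$, and define
$$M(T)=\max_{a-H\le t\le T}W(x(t))+\mu\int_{a-H}^T|\dot x|^2dt,\qquad T\ge a .$$

Fix $k\ge1$ and $T\ge a$. Let $\psi\ge0$ be the test function that equals $q_k(x(t))$ on $[a-h,T]$, vanishes outside $[a-h-\eta,T+\eta]$, and is affine on the two remaining intervals. Its support lies in $[a_0,\infty)$, and $\sup\psi\le CM(T)$.

On $[a-h,T]$ we have $|\dot\psi|\le C\sqrt{M(T)}\,|\dot x|$. By (4) and the Cauchy–Schwarz inequality, $\|\dot x1_{[a-h,T]}\|_{2,\infty}^2\le CM(T)$. The affine pieces have slope at most $CM(T)/\eta$. Hence $\|\psi\|\le CM(T)/\eta$, and (3) yields
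$$\begin{aligned}\int_a^Tq_k\big(x(t-\tau_k(t))\big)dt&\le\int_{\mathbb R}\psi(t-\tau_k(t))\,dt\le\int_{\mathbb R}\psi\,dt+\eta^2\|\psi\|\\&\le\int_a^Tq_k(x(t))\,dt+CM(a)+C\eta M(T).\end{aligned}$$

Now integrate (2) along the solution. The term $k=0$ vanishes, so
$$W(x(T))+\mu\int_a^T|\dot x|^2dt\le CM(a)+C\eta M(T).$$
Since $M$ is nondecreasing, it follows that $M(T)\le C_1M(a)+C_1\eta M(T)$, with $C_1\ge1$ independent of $\eta$. Choosing $\eta=1/(2C_1)$ gives

$$M(T)\le2C_1M(a),\qquad T\ge a. \tag{5}$$

We have $a-t_0\le a_0+H$. By Gronwall's inequality, $|x-p|$ and $|\dot x|$ are bounded on $[t_0,a]$ by a multiple of $\max_{[t_0-h,t_0]}|x-p|$ that does not depend on $t_0$. Together with (5) and the properties of $W$, this proves that $p$ is uniformly Lyapunov stable.

By (5), every solution is bounded and has $\dot x\in L^2$. Then (4) gives $\dot x(t)\to0$. Choose $t_j\to\infty$ such that $x(t_j)$ converges to some $p'$. The histories at the times $t_j$ converge uniformly to $p'$, and (1) shows that $p'\in\mathcal E$. Since $p'$ is uniformly Lyapunov stable, $x(t)\to p'$. ∎

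**Remark 3.1.** The last step, from a stable limit point to convergence, is standard in semistability theory [1], [5]. The new point is (5), which supplies the stability without differentiating the delays.

### B. Specialization to the Consensus Problem

The next definition collects the conditions that [5, Theorem 3.4] imposes on the vector fields. For a diagonal matrix, the superscript $\mathrm D$ means that the nonzero entries are inverted.

**Definition 3.2.** The system (1), with $n\ge2$, belongs to the *class $\mathcal H$* if the following hold.

1. $f(x)=[f_1(x_1),\ldots,f_n(x_n)]^{\mathrm T}$, each $f_i$ is strictly decreasing or identically zero, and $f(0)=g_k(0)=0$.
2. $\mathbf 1^{\mathrm T}(f+\sum_kg_k)\equiv0$ and $\mathcal E=\mathbb R\mathbf 1$.
3. There are nonnegative diagonal matrices $P_k$ with $P=\sum_kP_k>0$ and $P_k^{\mathrm D}P_kg_k=g_k$ such that, for all $x\in\mathbb R^n$ and $\alpha\in\mathbb R$, the vector $F=f(\alpha\mathbf 1)-f(x)$ satisfies

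$$\sum_k|g_k(x)-g_k(\alpha\mathbf 1)|_{P_k}^2\le|F|_P^2,\qquad\sum_kF^{\mathrm T}PP_k^{\mathrm D}PF\le|F|_P^2. \tag{6}$$

**Lemma 3.1.** *Every system in $\mathcal H$ is dissipative.*

*Proof.* Let $x$ differ from $\alpha\mathbf 1$ only in coordinate $i$. If $f_i\equiv0$, the first inequality in (6) and $P_k^{\mathrm D}P_kg_k=g_k$ force $g_k(x)=g_k(\alpha\mathbf 1)$ for all $k$. Then $x\in\mathcal E$, a contradiction. So every $f_i$ is strictly decreasing.

For the same $x$, the second inequality says that the ratios $P_{ii}/(P_k)_{ii}$, taken over those $k$ with $(P_k)_{ii}>0$, sum to at most $1$. Each ratio is at least $1$, so there is exactly one such $k$. The $i$th components of the other $g_k$ vanish.

Define
$$W(x)=2\sum_iP_{ii}\int_\alpha^{x_i}[f_i(\alpha)-f_i(s)]\,ds,\qquad q_k(x)=|g_k(x)-g_k(\alpha\mathbf 1)|^2_{P_k}.$$
By strict monotonicity, $W$ is positive definite about $\alpha\mathbf 1$ and radially unbounded. Also $\sum_kq_k\le|F|_P^2\le\operatorname{Lip}(f)\,W$.

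The terms of $F+V=\sum_k[g_k(y_k)-g_k(\alpha\mathbf 1)]$ occupy disjoint sets of coordinates, so $|F+V|_P^2=\sum_kq_k(y_k)$. Therefore
$$\nabla W^{\mathrm T}V=2F^{\mathrm T}PV=|F+V|_P^2-|F|_P^2-|V|_P^2\le\sum_k[q_k(y_k)-q_k(x)]-|V|_P^2 .\qquad∎$$

We now state the converse of Theorem 3.1.

**Theorem 3.2.** *Let $\tau$ be a delay that is not admissible, and let $n=16$. There is a globally Lipschitz map $G:\mathbb R^n\to\mathbb R^n$ with $G(0)=0$ such that, for all $\alpha\in\mathbb R$,*

$$\begin{gathered}G(x+\alpha\mathbf 1)=G(x)+\alpha\mathbf 1,\qquad\mathbf 1^{\mathrm T}G(x)=\mathbf 1^{\mathrm T}x,\\ |G(x)-\alpha\mathbf 1|<|x-\alpha\mathbf 1|\quad\text{if }x\notin\mathbb R\mathbf 1,\end{gathered} \tag{7}$$

*and such that the network*

$$\dot x_1(t)=-x_1(t)+G_1\big(x(t-\tau(t))\big),\qquad\dot x_i(t)=-x_i(t)+G_i(x(t)),\quad i\ge2, \tag{8}$$

*has the following property. Arbitrarily near every equilibrium there is a history at $t_0=0$ whose solution satisfies $x_i(t)-x_j(t)\to0$ and $x_i(t)\to+\infty$ for all $i,j$.*

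The network (8) belongs to $\mathcal H$. Indeed, take $f(x)=-x$, $P_1=\operatorname{diag}(1,0,\ldots,0)$, $P_0=I-P_1$, and $g_k=P_kG$. In particular, it becomes semistable when $\tau$ is replaced by any constant.

The proof uses two lemmas. The first gives a signal $y$ of finite energy whose passage through the delay drives the network average $\alpha$ to infinity. The second gives a curve from which an autonomous Lipschitz system can read the time accurately enough to generate this signal.

**Lemma 3.2.** *Suppose $\tau$ is not admissible, and let $n\ge2$. There is a locally Lipschitz function $y$, vanishing on $(-\infty,0]$, such that the functions*
$$\alpha(t)=\frac1n\int_0^t\big[y(s-\tau(s))-y(s)\big]ds,\qquad u=y-\alpha$$
*have the following properties:*

*(i) $\|\dot y\|_{2,\infty}<\infty$ and $u(t)\to0$;*

*(ii) $\int_0^Tu\dot\alpha\,dt$ has a finite limit as $T\to\infty$;*

*(iii) $\alpha(t)\to+\infty$.*

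*Proof.* Here $C$ depends only on $h$. Write $I_T(\varphi)=\int_0^T[\varphi(t-\tau(t))-\varphi(t)]\,dt$. For a signal $Y$, put $\alpha_Y(t)=I_t(Y)/n$ and $u_Y=Y-\alpha_Y$.

*One block.* Fix an integer $a\ge0$. By Lemma 2.1, there is an integer $b>a$ such that the norm $N$ of $\Lambda$ on test functions supported in $[a,b]$ is at least $2$. This norm is finite because $\sigma$ is bounded. Choose $\psi$ supported in $[a,b]$ with
$$\Lambda(\psi)=-1,\qquad\|\psi\|\le2/N\le1 .$$
Let $\ell$ be $0$ before $b$, $1$ after $b+1$, and affine in between. Put
$$Y=\psi+\kappa\ell,\qquad\kappa=\Big(n+\int_b^{b+1}\sigma\Big)^{-1}\in\Big[\frac1{n+h},\frac1n\Big].$$
Then $\|Y\|\le3$. Fix an integer $a'\ge b+1+h$. For $t\ge a'$, (3) gives $n\alpha_Y(t)=1-\kappa\int_b^{b+1}\sigma=n\kappa$. Thus $\dot Y$, $\dot\alpha_Y$, and $u_Y$ vanish outside $[a,a']$, and $\alpha_Y$ increases by $\kappa$ across this interval.

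We claim that

$$|\alpha_Y(T)|\le C,\qquad\Big|\int_0^Tu_Y\dot\alpha_Y\,dt\Big|\le C,\qquad T\ge0. \tag{9}$$

Let $\chi$ be $1$ before $T$, $0$ after $T+1$, and affine in between, so that $\|\chi\|\le3$. For a test function $\varphi$ supported in $[a,b]$, we have $I_T(\varphi)=I_T(\chi\varphi)$. This differs from $-\Lambda(\chi\varphi)$ by at most $2(h+1)\sup|\varphi|$. Hence
$$|I_T(\varphi)|\le(3N+2h+2)\|\varphi\| .$$
Both $\psi$ and $\psi^2$ have norm at most $2/N$, so $|I_T(\psi)|,|I_T(\psi^2)|\le C$. Also $|I_T(\ell)|,|I_T(\ell^2)|\le h+1$. Since $Y^2=\psi^2+\kappa^2\ell^2$, we obtain $|I_T(Y)|,|I_T(Y^2)|\le C$. Finally,
$$\int_0^Tu_Y\dot\alpha_Y\,dt=\frac1{2n}\Big(I_T(Y^2)-\int_0^T\big[Y(t-\tau(t))-Y(t)\big]^2dt\Big)-\frac{\alpha_Y(T)^2}2,$$
and the integral on the right is at most $C\|\dot Y\|_{2,\infty}^2$. This proves (9).

*Concatenation.* Construct blocks $Y_1,Y_2,\ldots$ on consecutive intervals $[a_j,a_{j+1}]$, with gains $\kappa_j$, and put $y=\sum_jY_j/j$. Then $\|\dot y\|_{2,\infty}^2\le9\sum_jj^{-2}$. On the $j$th interval, $|u|\le C/j$, the partial integrals of $u\dot\alpha$ have modulus at most $C/j^2$, and
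$$\Big|\alpha-\sum_{i<j}\kappa_i/i\Big|\le C/j .$$
Properties (i)–(iii) follow. ∎

**Lemma 3.3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $v\in C^2(\mathbb R)\cap L^2(\mathbb R)$ be positive, with $|\dot v|\le v/8$ and $|\ddot v|\le v$, and put $\rho(t)=(\int_t^\infty v^2)^{1/2}$. Then there is a $C^2$ curve $c:\mathbb R\to\mathbb C^6$ such that $|c|\le C_0\rho$, $|\dot c|\le C_0v$, $|\ddot c|\le C_0v$, and*

$$|c(t)-c(s)|\ge C_0^{-1}\min\{1,|t-s|\}\max\{v(t),v(s)\},\qquad s,t\in\mathbb R. \tag{10}$$

*Proof.* All constants here are absolute. We use a special case of Assouad's embedding theorem [14]: there is $\Gamma:\mathbb R\to\mathbb C^5$ with $\Gamma(0)=0$ and

$$C^{-1}|a-b|^{1/2}\le|\Gamma(a)-\Gamma(b)|\le C|a-b|^{1/2}. \tag{11}$$

Explicitly, let $\Gamma_r(a)=\sum_{j\in r+5\mathbb Z}2^{-j/2}(\mathrm e^{\mathrm i2^ja}-1)$ for $r=0,\ldots,4$. Given $a\ne b$, choose $j$ with $1\le2^j|a-b|<2$. The increment of the term with index $j'$ has modulus at most $2\cdot2^{-j/2}2^{-|j-j'|/2}$, which gives the upper bound. The increment of the term with index $j$ has modulus at least $2\sin(1/2)\,2^{-j/2}>0.95\cdot2^{-j/2}$. The other terms of the same component contribute at most $4(2^{5/2}-1)^{-1}2^{-j/2}<0.86\cdot2^{-j/2}$. This gives the lower bound.

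The function $v$ varies by a factor less than $2$ on any unit interval. Also $v\le\rho/2$, because $v(t+s)\ge v(t)\mathrm e^{-s/8}$ for $s\ge0$. Put $\Theta(t)=\Gamma(\rho(t)^2)$. By (11), $|\Theta|\le C\rho$ and
$$\begin{aligned}|\Theta(t)-\Theta(s)|&\le C|t-s|^{1/2}v(t)&&\text{if }|t-s|\le1,\\|\Theta(t)-\Theta(s)|&\ge C^{-1}\max\{v(t),v(s)\}&&\text{if }|t-s|\ge1.\end{aligned}$$

Let $c_2$ be the convolution of $\Theta$ with a smooth probability density supported in $[-\eta,\eta]$. Then $|c_2-\Theta|\le C\sqrt\eta\,v$. For a small absolute $\eta$, the curve $c_2$ therefore satisfies (10) when $|t-s|\ge1$. The derivatives of the density have integral zero, so $|\dot c_2|+|\ddot c_2|\le Cv$.

Let $c_1(t)=v(t)\mathrm e^{\mathrm it}$. For $|t-s|\le1$ we have $|c_1(t)-c_1(s)|\ge\max\{v(t),v(s)\}\sin|t-s|$. The curve $c=(c_1,c_2)$ has all the stated properties. ∎

*Proof of Theorem 3.2.* We prescribe a sequence of trajectories and then fit $G$ to them. The constants $C$ are absolute.

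*Step 1: the delayed agent.* Take $y,\alpha,u$ from Lemma 3.2. Let $z$ vanish for $t\le0$ and solve $\dot z=-z+y(t-\tau(t))$. Put $d=y-z$ and $\zeta=z-\alpha=u-d$. Then

$$\dot d=-d+\dot y-n\dot\alpha,\qquad d=\dot\zeta-(n-1)\dot\alpha. \tag{12}$$

Since $|\dot\alpha(t)|\le h\operatorname{ess\,sup}_{[t-h,t]}|\dot y|$, we have $\|\dot\alpha\|_{2,\infty}<\infty$. Variation of constants in (12) and Young's inequality for sequences show that $d$, $\dot d$, and $\dot\zeta$ also have finite $\|\cdot\|_{2,\infty}$ norm. In particular, $d\to0$ and $\zeta\to0$. Moreover,
$$\zeta d=\zeta\dot\zeta-(n-1)(u\dot\alpha-d\dot\alpha).$$
By Lemma 3.2(ii), the improper integral of $\zeta d$ converges.

Let $\mathbf a=[1,-\frac1{n-1},\ldots,-\frac1{n-1}]^{\mathrm T}$, so that $\mathbf a\perp\mathbf 1$ and $|\mathbf a|^2\le2$. Define
$$Q(t)=2|\mathbf a|^2\int_t^\infty\zeta(s)d(s)\,ds .$$
Then $Q(t)\to0$.

*Step 2: a slowly varying majorant.* Fix an integer $l\ge1$ and put $\lambda=4^{-l}/2$. Let $U_j=\sup_{t\ge j}(\zeta^2+|Q|)$. This sequence is nonincreasing, tends to zero, and is constant for $j\le0$. Define a positive square summable sequence by
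$$v_j^2=\operatorname*{ess\,sup}_{[j,j+1]}\big(d^2+\dot d^2+\dot\zeta^2\big)+U_{j-1}-U_j+2^{-j},\qquad j\ge0,$$
and put $v(t)=2\sum_{j\ge0}v_j\operatorname{sech}(\lambda(t-j))$.

Then $v\in L^2$ by Young's inequality, $|\dot v|\le\lambda v$, $|\ddot v|\le\lambda^2v$, and $v\ge v_j$ on $[j,j+1]$. With $\rho(t)^2=\int_t^\infty v^2$, we have, almost everywhere,

$$|d|,\,|\dot d|,\,|\dot\zeta|\le v,\qquad\zeta^2+|Q|\le\rho^2,\qquad v\le2^{-l}\rho. \tag{13}$$

The second inequality follows from $\sum_{i>j}v_i^2\ge U_j$. The third follows from $\rho^2\ge v^2/(2\lambda)$.

*Step 3: a trajectory.* Take $c$ from Lemma 3.3. We add a coordinate $R>0$ that absorbs the changes of energy in the other coordinates. Put
$$K=8+4C_0^2,\qquad R^2=K\rho^2+Q-|c|^2\ge K\rho^2/2 .$$
The subspace $\{w\in\mathbb R^{16}:w_1=0,\ \mathbf 1^{\mathrm T}w=0\}$ is orthogonal to $\mathbf 1$ and $\mathbf a$. Identify it isometrically with $\mathbb C^7$, and define
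$$w=\big(c,\ R\,\mathrm e^{\mathrm i2^{-l}}\big),\qquad\xi=\zeta\mathbf a+w,\qquad B=d\,\mathbf a+\dot w,\qquad x=\alpha\mathbf 1+\xi .$$
Then $\xi,B\in\mathbf 1^\perp$ and $0<|\xi|\le C\rho\to0$. We have $x_1=z$ and $x_1+B_1=y$. Together with (12), this gives

$$\dot x_1(t)=-x_1(t)+(x_1+B_1)(t-\tau(t)),\qquad\dot x_i=B_i\quad(i\ge2). \tag{14}$$

Thus $x$ solves (8) provided that $G(x(t))=x(t)+B(t)$ for $t\ge-h$.

*Step 4: the energy inequality.* Differentiating $R^2$ gives

$$2R\dot R=-Kv^2-2|\mathbf a|^2\zeta d-2\langle c,\dot c\rangle, \tag{15}$$

where $\langle\cdot,\cdot\rangle$ is the real inner product. By (13), the right side has modulus at most $(K/2+4+2C_0^2)\rho v=K\rho v$. Hence $\dot R^2\le Kv^2/2$, and
$$|B|^2\le(2+C_0^2+K/2)v^2=\tfrac34Kv^2 .$$
Since $|w|^2=K\rho^2+Q$, we also have
$$2\langle\xi,B\rangle=2|\mathbf a|^2\zeta d+\frac{d}{dt}|w|^2=-Kv^2 .$$
Therefore

$$|\xi+B|^2\le|\xi|^2-\tfrac14Kv^2<|\xi|^2. \tag{16}$$

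*Step 5: Lipschitz estimates.* The right side of (15) is locally Lipschitz. By (13) and Lemma 3.3, its derivative has modulus at most $C\rho v$. Thus $|\ddot R|\le Cv$, and $|B|+|\dot B|\le Cv$ almost everywhere. By (10),

$$|B(t)-B(s)|\le C\min\{1,|t-s|\}\max\{v(t),v(s)\}\le C|\xi(t)-\xi(s)|. \tag{17}$$

By (13), we also have

$$|B|\le C2^{-l}R. \tag{18}$$

For each $l$, multiply $x,\xi,B,R$ by a positive constant so small that the resulting functions $x^l,\xi^l,B^l,R^l$ satisfy $\sup|\xi^l|\le1/l$. This preserves (14), (17), (18), and the strict inequality $|\xi+B|<|\xi|$.

For $l\ne l'$, the last complex coordinates of $\xi^l(t)$ and $\xi^{l'}(s)$ make an angle between $\frac12\max\{2^{-l},2^{-l'}\}$ and $\frac12$. Hence, by (18),

$$|B^l(t)-B^{l'}(s)|\le C\max\{2^{-l}R^l(t),\,2^{-l'}R^{l'}(s)\}\le C|\xi^l(t)-\xi^{l'}(s)|. \tag{19}$$

*Step 6: the network.* Let
$$\mathcal K=\{0\}\cup\bigcup_{l\ge1}\xi^l\big([-h,\infty)\big).$$
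This set is compact, because each curve tends to $0$ and $\sup|\xi^l|\to0$. Define $S_0(0)=0$ and $S_0(\xi^l(t))=\xi^l(t)+B^l(t)$. By (16), (17), and (19), the map $S_0$ is well defined and Lipschitz on $\mathcal K$. Extend it to a Lipschitz map $S_1:\mathbf 1^\perp\to\mathbf 1^\perp$, by applying McShane's extension to each coordinate in an orthonormal basis.

Let $S(\xi)$ be the point nearest to $S_1(\xi)$ in the closed ball of $\mathbf 1^\perp$ with center $0$ and radius $|\xi|-\operatorname{dist}(\xi,\mathcal K)\ge0$. Projection onto a ball is $1$-Lipschitz in the point and in the radius, so $S$ is Lipschitz. By (16), $S=S_0$ on $\mathcal K$. Furthermore, $|S(\xi)|<|\xi|$ for all $\xi\ne0$. On $\mathcal K$ this is (16), and off $\mathcal K$ it follows from the choice of radius.

Set $G(s\mathbf 1+\xi)=s\mathbf 1+S(\xi)$ for $s\in\mathbb R$ and $\xi\in\mathbf 1^\perp$. Then (7) holds, and by (14) every $x^l$ solves (8). The history of $x^l$ lies within $1/l$ of the origin. Its disagreement $\xi^l$ tends to zero, and its average, a positive multiple of $\alpha$, tends to $+\infty$. Translation along $\mathbf 1$ gives the assertion at every other equilibrium. ∎

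The two theorems combine into the characterization.

**Theorem 3.3.** *For continuous delays $\tau_1,\ldots,\tau_m:\mathbb R\to[0,h]$, the following statements are equivalent. The systems range over all dimensions and may contain the undelayed term $g_0$.*

*(i) Every $\tau_k$ is admissible.*

*(ii) Every dissipative system (1) is globally uniformly semistable.*

*(iii) For every system in $\mathcal H$, the origin is Lyapunov stable for the initial time $0$.*

*(iv) For every system in $\mathcal H$, all solutions are bounded.*

*(v) For every system in $\mathcal H$, all bounded solutions converge.*

*Proof.* Theorem 3.1 gives (i)⇒(ii). By Lemma 3.1, (ii) implies (iii)–(v). If some $\tau_k$ is not admissible, Theorem 3.2, with the other delayed terms set to zero, contradicts (iii) and (iv).

To contradict (v), replace the weights $1/j$ in Lemma 3.2 by $\pm1/j$. Since $\kappa_j/j\to0$ and $\sum_j\kappa_j/j=\infty$, the signs can be chosen so that $\liminf\alpha=0$ and $\limsup\alpha=1$. Parts (i) and (ii) of that lemma still hold, and the construction of $G$ uses only these parts. The resulting solutions are bounded and do not converge. ∎

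**Remark 3.2.** For admissible delays, the semistability conclusion of [5, Theorem 3.4] therefore holds without assuming Lyapunov stability or convergence of the delays. That theorem also asserts that the consensus value is the one obtained with the limiting delays. We do not claim this, and it is false in general. Consider
$$\dot x_1=x_2(t-\tau(t))-x_1,\qquad\dot x_2=x_1-x_2,$$
with constant history $(0,1)$ and a delay $\tau\not\equiv0$ supported in $(0,1/2)$. The states stay in $[0,1]$ and have speed at most $1$, so $x_2$ decreases strictly on $[0,1/2)$. Thus $\frac d{dt}(x_1+x_2)=x_2(t-\tau(t))-x_2(t)$ is nonnegative and somewhere positive. The consensus value exceeds the value $1/2$ given by the limiting delay $0$.

### C. Explicit Criteria for the Delays

Let $\tau,\tau'$ be Borel functions with values in $[0,h]$ and backlogs $\sigma,\sigma'$. A time $t$ contributes to $\sigma(s)-\sigma'(s)$ only if $s$ lies between $t-\tau(t)$ and $t-\tau'(t)$. By Fubini's theorem,

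$$\int_j^{j+1}|\sigma-\sigma'|\,ds\le\int_j^{j+1+h}|\tau-\tau'|\,dt. \tag{20}$$

**Corollary 3.1.** *Let $\tau$ be a delay.*

*(a) If $\tau\in\mathcal A$, then $\tau$ is admissible. This covers monotone delays and square integrable perturbations of a constant.*

*(b) If $\tau$ is Lipschitz with constant less than $1$ on a half-line $[t_1,\infty)$, then $\tau$ is admissible if and only if $\tau\in\mathcal A$.*

*(c) If $\tau$ is periodic, then $\tau$ is admissible if and only if $t\mapsto t-\tau(t)$ preserves Lebesgue measure.*

*Proof.* (a) Write $\tau=b+e$. Truncate $b$ to $[0,h]$ and replace it by its value $b_j=b(j)$ on each $[j,j+1)$. The variation of $b$ and the norm $\|\tau-b\|_{2,1}$ remain finite. By (20), it suffices to treat this step function, extended by $b_0$ to negative times. For it, telescoping gives
$$\Lambda(\psi)=\sum_{j\ge0}\int_{j+1-b_j}^{j+1-b_{j+1}}\psi\,dt .$$
Hence $|\Lambda(\psi)|\le\sup|\psi|\sum_j|b_{j+1}-b_j|$, and Lemma 2.1 applies.

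(b) For large $t$, the map $r(t)=t-\tau(t)$ is increasing and bi-Lipschitz, and $\tau(t)=\sigma(r(t))$. Since $|r(t)-t|\le h$, composition with $r$ preserves both finite variation and finiteness of $\|\cdot\|_{2,1}$. So $\sigma\in\mathcal A$ implies $\tau\in\mathcal A$. The converse is (a).

(c) The backlog is periodic. Every function in $\mathcal A$ approaches a constant in $L^1(j,j+1)$ as $j\to\infty$. Thus $\sigma\in\mathcal A$ if and only if $\sigma$ is constant almost everywhere. By (3), this means that $\int\psi(t-\tau(t))\,dt=\int\psi\,dt$ for all test functions. ∎

**Example 3.1.** Let $\tau$ be $1$-periodic and piecewise affine, with values $1,\frac13,\frac53,1$ at $t=0,\frac13,\frac23,1$. In each period, $t-\tau(t)$ traverses a unit interval three times at speed $3$, so it preserves Lebesgue measure. This delay has no limit, yet it keeps every dissipative system semistable.

The last result concerns delays that do converge.

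**Corollary 3.2.** *Let $\beta,\gamma>0$, and let $\tau$ be a delay with $\tau(t)=1+t^{-\beta}\sin t^\gamma$ for $t\ge1$. Then $\tau$ fails to be admissible if and only if*
$$\beta\le\tfrac12\qquad\text{and}\qquad\beta\le\gamma\le\tfrac{4+\beta}3 .$$

*Proof.* Only large times matter, so we may take $h=2$. Constants here may depend on $\beta$ and $\gamma$. If $\beta>1/2$, then $\tau-1\in L^2(1,\infty)$. If $\gamma<\beta$, then $\dot\tau\in L^1(1,\infty)$. Both cases are admissible by Corollary 3.1(a). Assume now that $\beta\le1/2$ and $\gamma\ge\beta$, and note that $1+\beta\le(4+\beta)/3\le3/2$.

*Case 1: $\gamma<1+\beta$.* Here $\dot\tau\to0$, so Corollary 3.1(b) applies. Let $T=(2\pi k)^{1/\gamma}$ with $k$ a large integer. Put $\psi=1-\cos t^\gamma$ on $[T,2^{1/\gamma}T]$ and $\psi=0$ elsewhere. Then
$$\int\tau\dot\psi\ge C^{-1}T^{\gamma-\beta},\qquad\|\psi\|\le C(1+T^{\gamma-1/2}).$$
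The ratio does not tend to zero. By Lemma 2.1, $\tau\notin\mathcal A$, so $\tau$ is not admissible.

*Case 2: $1+\beta\le\gamma\le3/2$.* Put $\omega_j=\gamma j^{\gamma-1}$, $z_j=j^{-\beta}\omega_j$, and $\theta_j(t)=j^\gamma+\omega_j(t-j)$. On $[j,j+3]$, the periodic delay $1+j^{-\beta}\sin\theta_j(t)$ differs from $\tau$ by $O(j^{-1/2-\beta})$, which is square summable. By (20), we may replace $\sigma$ on $[j,j+1]$ by the backlog $\sigma_j$ of this periodic delay.

Apply the computation (3) over one period, with $\psi=t$ and with $\psi=\mathrm e^{\mathrm ik\theta_j}$. It shows that $\sigma_j$ has mean $1$ and that its $k$th Fourier coefficient, $k\ge1$, has modulus
$$\frac1{k\omega_j}\Big|\frac1{2\pi}\int_0^{2\pi}\mathrm e^{\mathrm ik(\theta-z_j\sin\theta)}d\theta\Big|=\frac{|J_k(kz_j)|}{k\omega_j},$$
where $J_k$ is the Bessel function. We use two classical facts [15, §§13.74 and 7.21]:
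$$J_k(x)^2\le\frac{2}{\pi\sqrt{x^2-k^2}}\quad(x>k\ge1),\qquad J_1(x)^2=\frac{2}{\pi x}\Big[\cos^2\Big(x-\frac{3\pi}4\Big)+o(1)\Big]\quad(x\to\infty).$$

Suppose $\gamma>(4+\beta)/3$. Then $z_j\to\infty$, and the period of $\sigma_j$ tends to zero. Parseval's identity gives, for large $j$,
$$\|\sigma_j-1\|_{L^1(j,j+1)}^2\le C\omega_j^{-2}z_j^{-1}\le Cj^{3+\beta-3\gamma}.$$
This is summable, so $\tau$ is admissible.

Suppose $\gamma\le(4+\beta)/3$. For large $j$, whole periods cover at least half of $[j,j+1]$, so
$$\inf_{b\in\mathbb R}\|\sigma_j-b\|_{L^1(j,j+1)}\ge\frac{|J_1(z_j)|}{2\omega_j}.$$
If $\sigma$ belonged to $\mathcal A$, the left side would be square summable. We show that the right side is not.

If $\gamma=1+\beta$, then $z_j=\gamma\le3/2$ is not a zero of $J_1$, and $\sum_j\omega_j^{-2}=\infty$. If $\gamma>1+\beta$, then $z_j=\gamma j^{\gamma-1-\beta}$ has exponent in $(0,1)$, so it is equidistributed modulo $\pi$ by Fejér's theorem. Hence
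$$J_1(z_j)^2\omega_j^{-2}\ge C^{-1}j^{3+\beta-3\gamma}\ge C^{-1}j^{-1}$$
on a set of indices of positive density, and the sum diverges. In either case $\tau$ is not admissible.

*Case 3: $\gamma>3/2$.* Fix a large $s$. Let $\Phi(a)$ be the fraction of $\theta\in[0,2\pi]$ for which $1+s^{-\beta}\sin\theta>a$. Then $0\le\Phi\le1$ and $\int_0^2\Phi=1$.

Divide $[s,s+2]$ at the points where $t^\gamma\in2\pi\mathbb Z$. The number $\delta=C(s^{1-\gamma}+s^{-1})$ bounds the length of each piece, the difference $|t^{-\beta}-s^{-\beta}|$, and the relative variation of $\gamma t^{\gamma-1}$. For a complete piece $I$ and any $t'\in I$, the fraction of $t\in I$ with $\tau(t)>t-s$ therefore lies between
$$\Phi(t'-s+2\delta)-C\delta\qquad\text{and}\qquad\Phi(t'-s-2\delta)+C\delta .$$
Integrate over $t'$ and sum over the pieces, noting that the two incomplete pieces contribute $O(\delta)$. This gives $\sigma(s)=1+O(\delta)$. Hence $\sigma-1\in L^2(0,\infty)$, and $\tau$ is admissible. ∎

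**Example 3.2.** The delay $1+t^{-1/2}\sin t$, $t\ge1$, converges, and all its derivatives tend to zero. It nevertheless sends solutions of some network in $\mathcal H$ to infinity, so the Lyapunov stability hypothesis of [5, Theorem 3.4] cannot be omitted for it. The delays $1+t^{-1/2}\sin t^{1/3}$ and $1+t^{-1/2}\sin t^2$ have the same amplitude, and each keeps every network in $\mathcal H$ semistable.

## IV. Conclusion

Bounded continuous delays preserve semistability of all globally Lipschitz dissipative systems exactly when their backlogs lie in $\mathcal A$. For the consensus networks of [5], with undelayed couplings allowed, the same condition characterizes Lyapunov stability, boundedness, and convergence across the class. The maps used for necessity are only shown to be Lipschitz and to reduce the distance to each equilibrium. For the smaller classes of smooth dissipative systems, or of systems in Example 2.1 with nonexpansive $G$, the condition remains sufficient, but we have not determined whether it is necessary.
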